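# Best possible orientation relaxations for potential-driven network flow problems with two-way flow bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flows in pipe networks run from higher to lower potential and are therefore acyclic. Becker and Hiller used this fact to show that ASTS (acyclic source-transshipment-sink) orientations form a combinatorial relaxation of potential-driven network flow problems. These orientations depend only on the signs of the demands. We determine the best relaxation by orientations that can be derived from the graph, an arbitrary polyhedron of demand vectors, and flow bounds that permit both directions on every edge. It rests on a completion theorem that generalizes the one for ASTS orientations, and it can need a single orientation where there are exponentially many ASTS orientations. Its orientations are connected by reversals of at most $2m$ fixed edge sets, where $m$ is the number of edges. For rational data they can be listed with polynomial delay, and the edges forced to carry zero flow can be found in polynomial time. If a single edge is restricted to one direction, finding these edges is NP-hard.

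## 1 Introduction

Planning and operating gas and water networks leads to large nonconvex mixed-integer nonlinear programs (MINLPs). Their common core is a flow $f$ on a graph $G=(V,E)$ that is driven by node potentials $\pi$; see [PSST26] for a survey. Write $\partial f(v)$ for the outflow minus the inflow at $v$. For a demand vector $b$, whose positive entries are supplies, the constraints are

$$
\partial f=b,\qquad \pi_u-\pi_v=\phi_e(f_e)\quad(e=uv\in E),\qquad \underline f\le f\le\overline f,\qquad \underline\pi\le\pi\le\overline\pi. \tag{1}
$$

The potential loss $\phi_e(f_e)$ has the sign of $f_e$, so no solution sends flow around a cycle. Linear relaxations usually lose this property.

Becker and Hiller [BH20a] restore it by means of ASTS orientations. Their Theorem 1 characterizes the graphs that have such an orientation and shows that, in these graphs, every ASTS orientation of a subgraph can be completed. Their Theorem 2 concludes that the flow may be fixed to zero on certain edges and required to follow an ASTS orientation on the others. As their Remark 2 points out, the converse fails: the numerical data may rule out an ASTS orientation.

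**Our contribution** We replace ASTS orientations by *realizable orientations*. These take into account a polyhedron $B$ of demand vectors and *two-way* flow bounds, i.e., bounds with $\underline f_e<0<\overline f_e$ on every edge of the region under consideration.

We characterize the edges on which an acyclic feasible flow can be non-zero, and show that every such flow can be perturbed to use all of them at once (Theorem 1). The completion theorem for ASTS orientations is the case in which $B$ prescribes only signs (Proposition 1). We then prove the relaxation theorem for realizable orientations together with a converse (Theorem 2): no relaxation that uses only $G$, $B$ and the two-way bounds can fix more edges to zero or use fewer orientations. The gain over ASTS orientations is exponential already on a cycle (Example 1).

To be of use, the orientations have to be generated. Branching on edge directions runs into an NP-hard problem as soon as one direction has been fixed (Theorem 5). We show instead that the realizable orientations are connected by reversals of at most $2|E|$ explicit edge sets (Theorem 3). This gives a deterministic enumeration algorithm with polynomial delay (Theorem 4). Theorem 5 also shows that the algorithmic results need the two-way assumption unless P = NP. Instances with one-way edges still obtain a valid relaxation by widening their bounds, but we do not claim that it is best possible for the original bounds.

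**Related work** Apart from [BH20a] and its precursor [BH18], the closest work is that of Habeck and Pfetsch [HP22]. They start from the direction patterns of potential-driven flows and compare several relaxations, ending with a model that, like ASTS orientations, combines acyclicity with the signs of the demands. The idea of studying the direction patterns of acyclic feasible flows is therefore not ours. It is also known that an acyclic flow becomes potential-driven for suitable coefficients; see [HP22] and [AK17, Section 4]. We use this device in Theorem 2(ii).

The correspondence between orientations and regions of hyperplane arrangements goes back to Greene and Zaslavsky [GZ83]. For one fixed demand vector and no flow bounds, the acyclic flows form the bounded complex of an arrangement. In that case the completion statement of Theorem 1 amounts to the purity of this complex, which Dong [Don06] proved for all affine oriented matroids. Abrams and Kenyon [AK17] and Lutz [Lut19] describe the current directions in electrical networks with prescribed boundary potentials. Our Lemma 5 extends the parametrization of conductances by flows and potentials in [AK17] to flows with zeros.

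De Fraysseix, Ossona de Mendez and Rosenstiehl [dFOR95] enumerate bipolar orientations and connect them by single edge reversals in 3-connected graphs. Polynomial delay for bipolar and single-source acyclic orientations is treated in [CGMR18, BH20b]. These results involve neither numerical demands nor flow bounds. Reverse search [AF96] lists all regions of an arrangement, but here that would include the cyclic orientations. We know of no earlier connectivity theorem or polynomial-delay algorithm for the orientations of acyclic flows with given demands and bounds.

## 2 General model and notation

Graphs are finite and loopless. Parallel edges are allowed, and two of them form a cycle. Every edge has a reference direction, written $e=uv$. A *flow* is a vector $f\in\mathbb R^E$, and it is a *circulation* if $\partial f=0$. A *tension* is a vector $\theta=\partial^T\pi$, i.e., $\theta_{uv}=\pi_u-\pi_v$. The tensions are exactly the vectors orthogonal to all circulations. For $X\subseteq E$, the flow $f_X$ agrees with $f$ on $X$ and is zero elsewhere.

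Let $D(f)$ be the set of arcs obtained by directing each edge with $f_e\neq0$ along its flow. We call $f$ *acyclic* if $D(f)$ has no directed cycle. To *cancel* a directed cycle is to reduce the flow around it until one of its edges becomes zero. Repeated cancelling makes a flow acyclic. It preserves $\partial f$, reverses no arc, and increases no $|f_e|$.

We regard *blocks* as edge sets: two distinct edges are in the same block if they lie on a common cycle. A non-empty edge set is *nonseparable* if the subgraph it spans has only one block.

**Lemma 1**

(i) *An acyclic circulation is zero.*

(ii) *If $f$ is a circulation and $K$ is a block, then $f_K$ is a circulation.*

(iii) *Let $A$ be a non-empty set of flows that is closed under adding circulations. If $f_X$ is a circulation for all $f\in A$, then $X$ is a union of blocks, and $f_K$ is a circulation for each of these blocks $K$ and all $f\in A$.*

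PROOF A circulation $f$ is a sum of flows around directed cycles of $D(f)$, and each cycle lies in one block. This gives (i) and (ii). In (iii), the unit flow around any cycle is a difference of two elements of $A$, so its restriction to $X$ is a circulation. Hence the cycle is contained in $X$ or disjoint from it, and $X$ is a union of blocks. Now apply (ii) to $f_X$. ■

We use the MINLP of [BH20a]. Its graph $(V,\hat E)$ has potential-decreasing edges $E_{\rm dec}$, potential-maintaining edges (valves) $E_{\rm mnt}$, and generic edges $E_{\rm gen}$. Each edge $e=uv$ has arc flows $q_{uv},q_{vu}\ge0$ and *net flow* $f_e=q_{uv}-q_{vu}$. The problem is

$$
\begin{aligned}
\min\ \ &\gamma^T(q,\pi,s)\\
\text{s.t. }\ &\partial f(v)=q_v &&v\in V,\\
&(\pi_u,\pi_v,q_{uv},q_{vu})\in F_e &&e=uv\in E_{\rm dec}\cup E_{\rm gen},\\
&s_e=0\Rightarrow q_{uv}=q_{vu}=0,\qquad s_e=1\Rightarrow\pi_u=\pi_v &&e=uv\in E_{\rm mnt},\\
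&s\in\{0,1\}^{E_{\rm mnt}},\qquad \underline q\le q\le\overline q,\qquad \underline\pi\le\pi\le\overline\pi .
\end{aligned}\tag{2}
$$

For generic edges the set $F_e$ is arbitrary. For $e\in E_{\rm dec}$ it enforces $\pi_u>\pi_v$ if $f_e>0$, and $\pi_u<\pi_v$ if $f_e<0$.

**Definition 1** ([BH20a, Definition 3]) A region $E\subseteq\hat E$ is *ASTS-representable* if it has no generic edge, the arcs of its valves have lower bound zero, and no directed cycle of such arcs with positive upper bounds has negative cost.

The next definition collects the information that our relaxation may use.

**Definition 2** A *two-way network* $N=(G,\underline f,\overline f,B)$ consists of a graph $G=(V,E)$, finite bounds $\underline f_e<0<\overline f_e$ for all $e\in E$, and a polyhedron $B\subseteq\mathbb R^V$. Its set of *feasible flows* is

$$Q=\{f\in\mathbb R^E\mid \underline f\le f\le\overline f,\ \partial f\in B\}.$$

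We say that $N$ *covers* the region $E$ of an instance of (2) if the net flow on $E$ of every feasible solution belongs to $Q$.

Every region is covered by a two-way network. The bounds can be taken from the arc bounds, widened where necessary. For $B$ one can take the box of node demand intervals in [BH20a, Definition 4]. A stronger choice is the projection of any linear relaxation of (2), which retains the bounds outside the region and the dependencies between demands. If $Q$ is empty, the instance is infeasible, so we assume $Q\ne\emptyset$ from now on. We write $m=|E|$.

## 3 Realizable orientations and their basic properties

**Definition 3** Let $N$ be a two-way network. An edge is *active* if some acyclic flow in $Q$ is non-zero on it, and *dead* otherwise. A *realizable orientation* is a set $D(f)$, where $f\in Q$ is acyclic and non-zero on all active edges. We denote the set of dead edges by $E_0$ and the set of realizable orientations by $\mathcal O(N)$.

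An average of acyclic flows need not be acyclic, so it is not evident that a realizable orientation exists. The following notions will identify the dead edges.

**Definition 4** An edge $e$ is *saturated* if $f_e=\overline f_e$ for all $f\in Q$, or $f_e=\underline f_e$ for all $f\in Q$. Let $G'$ arise from $G$ by deleting the saturated edges. A block $K$ of $G'$ is *idle* if $f_K$ is a circulation for all $f\in Q$.

**Lemma 2** *Some $f^\circ\in Q$ lies strictly between the bounds on all edges of $G'$. If the saturated edges are directed along their flow and the components of $G'$ are contracted, the result has no loop and no directed cycle. In particular, $f\in Q$ is acyclic if and only if its restriction to $G'$ is acyclic.*

PROOF For each edge of $G'$ and each of its two bounds, choose a feasible flow that does not attain this bound. Let $f^\circ$ be the average of these flows, or any feasible flow if $G'$ has no edges.

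A loop or directed cycle in the contracted graph lifts to a cycle of $G$ that contains saturated edges and traverses all of them along their flow. Subtracting a small flow around this cycle from $f^\circ$ gives a feasible flow with a different value on a saturated edge, which is impossible. Finally, a directed cycle of $D(f)$ through a saturated edge would give a closed directed walk in the contracted graph. ■

We can therefore delete the saturated edges and translate $B$ by their constant contribution to the demands. This gives a two-way network without saturated edges that has the same feasible and acyclic flows, up to the deleted coordinates. For such a network we put

$$L=\operatorname{aff}(\partial Q),\qquad B^\circ=\operatorname{relint}(\partial Q),\qquad A=\partial^{-1}(L),$$

$$Q^\circ=\{f\mid \partial f\in B^\circ,\ \underline f_e<f_e<\overline f_e\text{ for all }e\}.$$

The affine space $A$ is closed under adding circulations, and $Q^\circ$ is closed under cancelling cycles.

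**Lemma 3** *If there are no saturated edges, then $\partial Q^\circ=B^\circ$, $\operatorname{aff}Q=A$, and $\operatorname{relint}Q=Q^\circ$.*

PROOF Every $b\in B^\circ$ can be written as $(1-t)\partial f+t\,\partial f^\circ$ with $f\in Q$ and $0<t\le1$. Then $(1-t)f+tf^\circ\in Q^\circ$, which proves the first claim. So $Q^\circ$ is non-empty. It is open in $A$ and satisfies $Q^\circ\subseteq Q\subseteq A$. Hence $\operatorname{aff}Q=A$ and $Q^\circ\subseteq\operatorname{relint}Q$. Conversely, every point of $\operatorname{relint}Q$ has the form $(1-t)f+tg$ with $f\in Q$, $g\in Q^\circ$ and $0<t\le 1$, and every such point lies in $Q^\circ$. ■

We can now characterize the active edges.

**Theorem 1** *For an edge $e$ of a two-way network, the following statements are equivalent:*

(i) *The edge $e$ is active.*

(ii) (cut characterization) *The edge $e$ is saturated, or it lies in an inclusion-minimal cut of $G'$ across which some $f\in Q$ has non-zero net flow.*

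(iii) (block characterization) *The edge $e$ is saturated, or its block in $G'$ is not idle.*

(iv) (completion characterization) *Every acyclic flow in $Q$ is a limit of acyclic flows in $Q$ that are non-zero on $e$.*

*Moreover, every acyclic $f\in Q$ is a limit of acyclic flows in $Q$ that are non-zero on all active edges. In particular, $D(f)$ is contained in a realizable orientation.*

PROOF Cancelling cycles shows that $Q$ contains an acyclic flow. Hence saturated edges satisfy all four statements, and by Lemma 2 we may assume that there are none. We show

$$(ii)\iff(iii),\qquad (i)\implies(iii)\implies(iv)\implies(i).$$

Let $K$ be the block of $e$.

$(ii)\iff(iii)$ A minimal cut containing $e$ is a subset of $K$. If $K$ is idle, the net flow across this cut is zero.

Conversely, suppose that $\partial f_K\ne0$ for some $f\in Q$. By the $st$-numbering theorem [LEC67], the nodes of $K$ have an ordering $v_1,\dots,v_k$ in which $v_1$ and $v_k$ are the ends of $e$ and every other node has an earlier and a later neighbor. All prefixes and suffixes of this ordering induce connected subgraphs. For $i<k$, the edges of $K$ leaving $\{v_1,\dots,v_i\}$ therefore form a minimal cut of $K$, and hence of $G$, that contains $e$. The net flow across it is $\sum_{j\le i}\partial f_K(v_j)$. These sums cannot all vanish.

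$(i)\implies(iii)$ If $K$ is idle and $f\in Q$ is acyclic, then $f_K$ is an acyclic circulation and thus zero.

$(iii)\implies(iv)$ Let $f\in Q$ be acyclic. In two steps we find arbitrarily close acyclic flows in $Q^\circ$ that vanish only on idle blocks.

*Step 1.* We move $f$ into $Q^\circ$. Fix $g\in Q^\circ$. For small $t>0$, the flow $f^t=(1-t)f+tg$ lies in $Q^\circ$ and satisfies $D(f)\subseteq D(f^t)$. Cancel cycles in $f^t$ until it is acyclic. Each cancelled cycle contains an edge on which $f$ is zero, and the absolute values of $f^t$ on these edges sum to at most $t\|g\|_1$. Hence the total amount cancelled is at most $t\|g\|_1$. The resulting acyclic flows lie in $Q^\circ$ and converge to $f$ as $t\to0$.

*Step 2.* Now let $f\in Q^\circ$ be acyclic, and suppose that its zero set $X$ is not a union of idle blocks. We enlarge the support of $f$. By Lemma 1(iii) and $f_X=0$, the linear space $A-A$ contains a vector $z$ with $\partial z_X\ne0$.

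Modify $z$ as follows. As long as $D(f)\cup D(z_X)$ contains a directed cycle, this cycle meets $X$, and we subtract flow around it from $z$ until $z$ vanishes on one more edge of $X$. This stops after at most $|X|$ rounds. In terms of the original $z$, write the result as $z^+=z-w^+$. The same procedure applied to $-z$ gives $z^-=-z-w^-$. Both $w^+$ and $w^-$ are circulations, and outside $X$ they run only in the direction of $f$.

Suppose that $z^+$ and $z^-$ both vanish on $X$. Then so does $w^++w^-$. Consequently $D(w^++w^-)\subseteq D(f)$, and $w^++w^-=0$ by Lemma 1(i). Outside $X$ the two summands never have opposite signs, so both vanish there. Thus $z_X=w^+$ is a circulation, a contradiction.

Hence some $z'\in\{z^+,z^-\}$ has $z'_X\neq0$. For small $\varepsilon>0$, the flow $f+\varepsilon z'$ lies in $Q^\circ$ and has the acyclic arc set $D(f)\cup D(z'_X)$, which is larger than $D(f)$. After at most $m$ such steps, each arbitrarily small, the zero set is a union of idle blocks.

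$(iv)\implies(i)$ Apply (iv) to any acyclic flow in $Q$.

The flows constructed above are non-zero on all edges that satisfy (iii), i.e., on all active edges. Those close enough to $f$ have the signs of $f$ on its support. This proves the last two assertions. ■

To compare this with [BH20a], let $V$ be partitioned into sources $V_+$, sinks $V_-$, transshipment nodes $V_T$ and free nodes $V_F$. An *ASTS orientation* is an acyclic orientation in which every source has an out-arc, every sink has an in-arc, and every transshipment node has both.

**Proposition 1** *Let $N$ have bounds $\pm1$ and*

$$B=\{b\mid b_v\ge0\text{ on }V_+,\ b_v\le0\text{ on }V_-,\ b_v=0\text{ on }V_T\}.$$

*Every ASTS orientation of a subgraph of $G$ has arc set $D(g)$ for some acyclic $g\in Q$. If $G$ has an ASTS orientation, then $\mathcal O(N)$ is the set of all ASTS orientations of $G$.*

PROOF In an ASTS orientation, a maximal directed path with at least one arc starts in $V_+\cup V_F$ and ends in $V_-\cup V_F$. Send the same small amount of flow along every non-trivial directed path from $V_+\cup V_F$ to $V_-\cup V_F$. The sum $g$ lies in $Q$ and uses every arc. Moreover, $\partial g$ is positive at each source and negative at each sink of the subgraph.

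If the subgraph is $G$, all edges are active and the orientation is realizable. Conversely, let $D(f)$ be realizable. For small $\varepsilon>0$, the flow $(1-\varepsilon)f+\varepsilon g$ has the same directions as $f$. Its demands are positive on $V_+$, negative on $V_-$ and zero on $V_T$. No node of $V_T$ is isolated, so $D(f)$ is an ASTS orientation. ■

For this network, the last assertion of Theorem 1 is the completion property in [BH20a, Theorem 1].

## 4 Realizable orientations as best possible combinatorial relaxations

We now return to MINLP (2). Part (i) of the next theorem strengthens [BH20a, Theorem 2], and parts (ii) and (iii) show that it cannot be strengthened further from the same data.

**Theorem 2** *Let $N=(G,\underline f,\overline f,B)$ be a two-way network.*

(i) *Suppose that $N$ covers an ASTS-representable region $E$ of an instance of (2). For every feasible solution there is a feasible solution of no greater cost whose net flow $f$ on $E$ satisfies*

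$$f_e=0\ \text{ for all }e\in E_0,\qquad D(f)\subseteq D\ \text{ for some }D\in\mathcal O(N).\tag{3}$$

(ii) *Let $\psi_e\colon\mathbb R\to\mathbb R$, $e\in E$, be strictly increasing with $\psi_e(0)=0$, and let the intervals $[\underline\pi_v,\overline\pi_v]$ have a common interior point. For every $D\in\mathcal O(N)$ there are $b\in B$ and coefficients $\beta_e>0$ such that system (1) with $\phi_e=\beta_e\psi_e$ has exactly one feasible flow $f$, and $D(f)=D$.*

(iii) *Suppose that (i) remains true, for all instances to which it applies, when $E_0$ is replaced by a set $Z\subseteq E$ and $\mathcal O(N)$ by a family $\mathcal F$ of orientations of subgraphs of $G$. Then $Z\subseteq E_0$, every realizable orientation is contained in a member of $\mathcal F$, and $|\mathcal F|\ge|\mathcal O(N)|$.*

PROOF (i) We first remove cycles as in [BH20a]. Let $C$ be a directed cycle of $D(f)$ within $E$. The potential falls strictly along each potential-decreasing edge of $C$. It is constant along each valve of $C$, because a valve that carries flow is open. Hence $C$ consists of valves.

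Each arc $uv$ of $C$ has $q_{uv}\ge|f_e|>0$, so by Definition 1 the cost of $C$ is non-negative. Subtract $\min_{e\in C}|f_e|$ from these arc flows. Their lower bounds are zero, so the solution stays feasible, and its cost does not increase. The support of $f$ shrinks. Eventually $f$ is acyclic, and $f\in Q$ because $N$ covers the region. Now (3) follows from Theorem 1.

(ii) Let $D=D(f)$ with $f\in Q$ acyclic, and put $b=\partial f$. By Theorem 1, on each block of $G'$ the flow $f$ is either identically zero or nowhere zero. In the first case choose a constant potential on the block. In the second case choose one that falls strictly along $D$. After adding constants, these potentials agree at the cut-nodes, since the blocks are arranged in a forest. Isolated nodes of $G'$ receive any value. By Lemma 2 we can add a further constant on each component of $G'$ so that the potential also falls strictly along the saturated edges.

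The resulting tension $\theta=\partial^T\pi$ has the same sign as $f$ on every edge. Scale and translate $\pi$ so that it meets the potential bounds. Put $\beta_e=\theta_e/\psi_e(f_e)$ if $f_e\ne0$, and $\beta_e=1$ otherwise. Then $(f,\pi)$ solves (1). If $(f',\pi')$ is another solution, $f-f'$ is a circulation, and so

$$0=\langle f-f',\partial^T(\pi-\pi')\rangle=\sum_e\beta_e(f_e-f'_e)\bigl(\psi_e(f_e)-\psi_e(f'_e)\bigr).$$

Strict monotonicity gives $f'=f$.

(iii) The system in (ii) is an instance of (2) with $\hat E=E_{\rm dec}=E$ that is covered by $N$. Its only net flow is non-zero on all active edges and has arc set $D$. Thus $Z\subseteq E_0$, and $D$ is contained in a member of $\mathcal F$. Two distinct realizable orientations direct some edge oppositely, so no member contains both. ■

**Remark 1** The conclusion of [BH20a, Theorem 2] is phrased in terms of arc flows, after opposite flows on the same edge have been cancelled. That operation does not change net flows, so it turns (3) into the same form.

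**Remark 2** Suppose that $B$ is contained in the box from which [BH20a, Definition 4] derives the node types. Then every $b\in B$ is positive on $V_+$, negative on $V_-$ and zero on $V_T$. Each realizable orientation is therefore an ASTS orientation of the subgraph spanned by the active edges. This subgraph lies in the *inner* subgraph, which is the maximal subgraph with an ASTS orientation [BH20a, Corollary 1]. So all edges that [BH20a, Theorem 2] fixes to zero are dead. Moreover, by the completion property, distinct realizable orientations extend to distinct ASTS orientations of the inner subgraph.

Both comparisons can be strict, even in 2-connected graphs.

**Example 1** Take a cycle of length $2k\ge4$ with bounds $\pm2$ and fixed demands that alternate between $1$ and $-1$. Measured from source to sink, the edge flows alternate between $t$ and $1-t$, where $-1\le t\le2$. Thus the linear constraints fix no direction. The flow is acyclic exactly for $0\le t\le1$, so there is *one* realizable orientation.

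An orientation gives every source an out-arc and every sink an in-arc exactly if the edges directed from a sink to a source form a matching. Only the two perfect matchings produce a directed cycle. The number of ASTS orientations is thus two less than the number of matchings of the cycle, which is the Lucas number with index $2k$. It grows like $\bigl((3+\sqrt5)/2\bigr)^k$.

**Example 2** Take the cycle $s_1s_2t_2t_1$ and double the edge $s_1s_2$. Use bounds $\pm1$, demand $1$ at each $s_i$ and demand $-1$ at each $t_i$. All five edges are inner. The edges $s_1t_1$ and $s_2t_2$ are saturated, and the other three are dead. Linear bound tightening does not detect this for the parallel edges, since each of their flows ranges over $[-1,1]$ in $Q$.

## 5 Connectivity results for realizable orientations

Our next aim is to move between realizable orientations by a short list of operations. Reversing single edges is not enough.

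**Example 3** Let $x$ and $y$ have demand $1$ and let $w$ have demand $-2$. Take the edges $xw$ and $yw$ and two parallel edges $xy$, all with bounds $\pm3$. There are two realizable orientations, and they differ on both parallel edges.

### 5.1 Flip sets

Delete the saturated edges as in Section 3, and then delete the dead edges. We call the resulting network the *core*. By Theorem 1, every feasible flow restricts to a circulation on the dead edges, and it stays feasible when this circulation is removed. Hence the second deletion merely projects $Q$ and creates no saturated edge. It does not change the acyclic flows either. So the core has neither saturated nor dead edges, and its realizable orientations are those of $N$ without the saturated arcs.

Throughout this section, $G$, $Q$, $A$ and the related notation refer to the core, which we may assume to have an edge. For $X\subseteq E$ put

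$$A_X=\{f\in A\mid f_X=0\},\qquad M(X)=\{\partial f_X\mid f\in A\}.$$

The affine space $M(X)$ consists of the demand vectors routed within $X$. There are no dead edges, so Lemma 1(i) gives

$$M(X)\ne\{0\}\qquad\text{for all }X\ne\emptyset.\tag{4}$$

**Definition 5** A node $v$ is a *terminal* of a block $K$ if $\partial f_K(v)\ne0$ for some $f\in A$. For distinct nodes $x,y$ of $K$, let $K_{xy}$ consist of the edges between $x$ and $y$ and of the edges of $K$ incident with a terminal-free component of $K-x-y$.

A *seed* is a block of $G$ or a nonseparable set of the form $K_{xy}$. For a seed $Y$ with $A_Y\ne\emptyset$, the *flip set* $\operatorname{fl}(Y)$ is the union of $Y$ and all blocks $K'$ of $(V,E\setminus Y)$ such that $f_{K'}$ is a circulation for every $f\in A_Y$.

By (4), each block has at least two terminals. We will repeatedly use the following consequence of the definition:

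(P) Every node of $K_{xy}$ other than $x$ and $y$ is a non-terminal of $K$, and all edges of $K$ at this node belong to $K_{xy}$.

**Lemma 4** *Any two seeds are disjoint or nested. Hence there are at most $2m$ flip sets.*

PROOF Suppose that two seeds intersect and are not nested. Then they are sets $Y=K_{xy}$ and $Y'=K_{x'y'}$ in the same block $K$. As $Y'$ is nonseparable, it contains a cycle with edges both inside and outside $Y$. This cycle changes between $Y$ and $K\setminus Y$ at two or more nodes, and by (P) these are $x$ and $y$. So $x$ and $y$ are nodes of $Y'$. Likewise, $x'$ and $y'$ are nodes of $Y$.

Call a node of $Y\cup Y'$ *exposed* if it is a terminal of $K$ or is incident with an edge of $K\setminus(Y\cup Y')$. There are at least two exposed nodes. If $Y\cup Y'=K$, this holds because $K$ has two terminals, and otherwise because $K$ is nonseparable. An exposed node of $Y$ lies in $\{x,y\}$ by (P). It is therefore a node of $Y'$, and lies in $\{x',y'\}$ by (P) again. The same holds with the roles exchanged. Thus $\{x,y\}=\{x',y'\}$ and $Y=Y'$, a contradiction.

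A laminar family of non-empty subsets of an $m$-element set has at most $2m-1$ members. ■

### 5.2 Zero sets of electrical flows

We study acyclic flows through linear loss functions with varying coefficients. For conductances $c\in\mathbb R^E_{>0}$ and $b\in L$, the *electrical flow* $f(c,b)$ minimizes $\sum_e f_e^2/c_e$ subject to $\partial f=b$. Equivalently, it is the unique flow with $\partial f=b$ for which $(f_e/c_e)_e$ is a tension. It is acyclic, continuous in $(c,b)$, and linear in $b$. The set

$$\Omega=\{(c,b)\in\mathbb R^E_{>0}\times L\mid f(c,b)\in Q^\circ\}$$

is open in $\mathbb R^E\times L$. Using the $c_e$ and affine coordinates on $L$, we identify this space with $\mathbb R^d$, where $d=|E|+\dim L$. Let $\Omega_X$ be the set of all $\omega\in\Omega$ for which the zero set of $f(\omega)$ is exactly $X$.

**Lemma 5** *If $\Omega_X\ne\emptyset$, then $0\in M(X)$, and $\Omega_X$ is contained in a smooth image of an open subset of $\mathbb R^{d-\dim M(X)}$.*

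PROOF Since $\Omega_X\ne\emptyset$, we have $A_X\ne\emptyset$ and $0\in M(X)$. Let $r(X)$ be the rank of the columns of $\partial$ indexed by $X$. Then $\dim A=d-r(E)$.

The flows $f\in A$ with $\partial f_X=0$ are the sums of an element of $A_X$ and a circulation supported on $X$, and this representation is unique. Hence

$$\dim A_X=d-r(E)-\dim M(X)-\bigl(|X|-r(X)\bigr).$$

The space $T_X$ of tensions that vanish on $X$ has dimension $r(E)-r(X)$. Thus $A_X\times T_X\times\mathbb R^X$ has dimension $d-\dim M(X)$.

Consider the open subset of triples $(f,\theta,a)$ with $\theta_e\ne0$ for all $e\notin X$. Map such a triple to $(c,\partial f)$, where $c_e=f_e/\theta_e$ for $e\notin X$ and $c_e=a_e$ for $e\in X$. This map is smooth, and its image contains $\Omega_X$. ■

We shall choose paths in $\Omega$ that avoid all sets $\Omega_X$ with $\dim M(X)\ge2$. The next lemma identifies the non-empty zero sets that remain.

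**Lemma 6** *If $\Omega_X\ne\emptyset$ and $\dim M(X)=1$, then $X$ is a flip set.*

PROOF Choose $(c,b)\in\Omega_X$. Let $g=f(c,b)$, and let $\pi$ be a potential with $g_{uv}=c_{uv}(\pi_u-\pi_v)$ on all edges. Let $Y$ be any block of the subgraph $(V,X)$. We show that $Y$ is a seed and that $X=\operatorname{fl}(Y)$.

*Step 1.* By Lemma 1(ii) in $(V,X)$, the rule $\partial f_X\mapsto\partial f_Y$, for $f\in\mathbb R^E$, is a well-defined linear map. It maps the line $M(X)$, which passes through the origin, onto $M(Y)$. By (4) it is injective on this line. So $M(Y)$ is a line through the origin, and

$$\partial f_Y=0\iff\partial f_X=0\qquad\text{for all }f\in A.\tag{5}$$

As $A$ is closed under adding circulations, we also have $\partial z_Y\in M(Y)$ for every circulation $z$.

*Step 2.* We show that $Y$ is a seed. Let $K$ be the block of $G$ containing $Y$, and assume $Y\ne K$. A cycle through an edge of $Y$ and an edge of $K\setminus Y$ contains a path in $K\setminus Y$ that joins two distinct nodes $x,y$ of $Y$ and has no inner node in $Y$. Close this path by a path in $Y$. The unit flow $z$ around the resulting cycle satisfies $\partial z_Y=\pm(\mathbf 1_x-\mathbf 1_y)$. Therefore

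$$M(Y)=\mathbb R(\mathbf 1_x-\mathbf 1_y).\tag{6}$$

Let $v\ne x,y$ be a node of $Y$. If an edge of $K\setminus Y$ were incident with $v$, a cycle through this edge and an edge of $Y$ at $v$ would give a circulation $z$ with $\partial z_Y(v)\ne0$, contrary to (6). So all edges of $K$ at $v$ lie in $Y$, and $\partial f_K(v)=\partial f_Y(v)=0$ for all $f\in A$. The nodes of $Y$ other than $x,y$ thus form a union of terminal-free components of $K-x-y$. This shows $Y\subseteq K_{xy}$.

By (P), we have $\partial g_{K_{xy}}=\tau(\mathbf 1_x-\mathbf 1_y)$ for some $\tau$. Also $\pi_x=\pi_y$, because $g$ vanishes on the connected set $Y$. Hence

$$\sum_{e\in K_{xy}}g_e^2/c_e=\langle\partial g_{K_{xy}},\pi\rangle=\tau(\pi_x-\pi_y)=0,$$

and $K_{xy}\subseteq X$.

Suppose that $e\in K_{xy}\setminus Y$, and take a cycle of $K$ through $e$ and an edge of $Y$. It can leave $Y$ only at $x$ and $y$. So it consists of an $x$–$y$ path in $Y$ and an $x$–$y$ path through $e$, and the latter lies in $K_{xy}$ by (P). The whole cycle then lies in $X$, which is impossible because $Y$ is a block of $(V,X)$. Thus $Y=K_{xy}$ is a seed.

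*Step 3.* We have $g\in A_Y$, so $\operatorname{fl}(Y)$ is defined. The acyclic flow $g$ vanishes on every edge set on which it is a circulation. This gives $\operatorname{fl}(Y)\subseteq X$.

Conversely, (5) shows that $f_{X\setminus Y}=f_X$ is a circulation for all $f\in A_Y$. The set $A_Y$ is closed under adding circulations of $(V,E\setminus Y)$. Lemma 1(iii) in that graph gives $X\setminus Y\subseteq\operatorname{fl}(Y)$. ■

### 5.3 Connecting the orientations

The flow bounds are nonlinear constraints on $(c,b)$. Because they are two-way, they do not disconnect the parameter set.

**Lemma 7** *The set $\Omega$ is connected.*

PROOF On the interval $(\underline f_e,\overline f_e)$ define

$$p_e(t)=(t-\underline f_e)(\overline f_e-t),\qquad H_e(t)=\int_0^t\frac{\xi}{p_e(\xi)}\,d\xi.$$

We have $H_e''(t)=(t^2-\underline f_e\overline f_e)/p_e(t)^2>0$. So $H_e$ is strictly convex and non-negative, and it tends to infinity at both ends of the interval.

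For $(\rho,b)\in\mathbb R^E_{>0}\times B^\circ$, minimize $\sum_e\rho_eH_e(f_e)$ over all $f\in Q^\circ$ with $\partial f=b$. This problem is feasible by Lemma 3 and has compact sublevel sets, so it has a unique minimizer $g=g(\rho,b)$. Among the feasible points, $g$ is characterized by the condition that $(\rho_eg_e/p_e(g_e))_e$ is a tension.

The minimizer depends continuously on $(\rho,b)$. Indeed, let $(\rho^k,b^k)\to(\rho,b)$. A linear right inverse of $\partial$ on its image gives flows with demands $b^k$ that converge to $g(\rho,b)$. Hence the upper limit of the optimal values is at most the optimal value at $(\rho,b)$. The minimizers therefore stay in a compact subset of the open box, and each of their limit points is optimal for $(\rho,b)$.

Put $c_e=p_e(g_e)/\rho_e$. Then $(g_e/c_e)_e$ is a tension, so $g=f(c,b)$ and $(c,b)\in\Omega$. The map $(\rho,b)\mapsto(c,b)$ is continuous. It is onto $\Omega$, because a given $(c,b)\in\Omega$ is obtained from $\rho_e=p_e(f_e(c,b))/c_e$. Thus $\Omega$ is a continuous image of a convex set. ■

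**Theorem 3** *In a two-way network, any realizable orientation can be transformed into any other by repeatedly reversing all edges of a flip set of the core, in such a way that every intermediate orientation is realizable. There are at most $2m$ flip sets.*

PROOF The bound is Lemma 4. Call two realizable orientations of the core *equivalent* if they are joined by such a sequence.

Call $\omega\in\Omega$ *regular* if $f(\omega)$ is nowhere zero. The regular points form an open set on which $D(f(\omega))$ is realizable and locally constant. Every realizable orientation $D(f)$ occurs in this way. To see this, move $f$ slightly into $Q^\circ$, choose a tension $\theta$ with the signs of $f$, and put $c_e=f_e/\theta_e$.

Let $\Sigma$ be the union of all $\Omega_X$ with $\dim M(X)\ge2$. Call a regular point *good* if none of the $d$ axis-parallel lines through it meets $\Sigma$. Smooth images of open subsets of $\mathbb R^k$ with $k<d$ have measure zero in $\mathbb R^d$. By (4) and Lemma 5, finitely many such images cover the non-regular points. The same is true for the union of all axis-parallel lines that meet $\Sigma$, since moving along a line adds only one parameter. So almost every point of $\Omega$ is good.

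*Step 1.* Let $\omega=(c,b)$ and $\omega'=(c',b')$ be good points that differ in one coordinate, with $[\omega,\omega']\subseteq\Omega$. Put $f=f(\omega)$ and $f'=f(\omega')$. We claim that each $f^t=(1-t)f+tf'$, $0\le t\le1$, is the electrical flow of a point of $[\omega,\omega']$.

For a demand coordinate this follows from linearity. So let the coordinate be the conductance of an edge $a$, and let $\theta_e=f_e/c_e$ and $\theta'_e=f'_e/c'_e$ be the two tensions. As $f-f'$ is a circulation,

$$0=\sum_{e\ne a}c_e(\theta_e-\theta'_e)^2+(f_a-f'_a)(\theta_a-\theta'_a).$$

If the non-zero numbers $\theta_a$ and $\theta'_a$ had opposite signs, the last term would be positive. So they have the same sign. For the tension $\theta^t=(1-t)\theta+t\theta'$, the ratio $f^t_a/\theta^t_a$ therefore lies between $c_a$ and $c'_a$, while $f^t_e=c_e\theta^t_e$ for $e\ne a$. This proves the claim.

Each $f^t_e$ is affine in $t$ and non-zero at $t=0$ and $t=1$. It vanishes at most once, and it changes sign when it does. At each of the finitely many $t$ where the zero set $X$ of $f^t$ is non-empty, exactly the edges of $X$ are reversed. As $[\omega,\omega']$ avoids $\Sigma$, we have $\dim M(X)=1$, and $X$ is a flip set by Lemma 6. At all other $t$, the orientation $D(f^t)$ is realizable. Hence $D(f)$ and $D(f')$ are equivalent.

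*Step 2.* Let $J\subseteq\Omega$ be an open axis-parallel box, and let $\omega,\omega'\in J$ be regular. The points

$$(\omega'_1,\dots,\omega'_i,\omega_{i+1},\dots,\omega_d),\qquad i=0,\dots,d,$$

lie in $J$. By Fubini's theorem they are all good for almost every pair $(\omega,\omega')$. We can arrange this by a perturbation that does not change the two orientations. By Step 1, all regular points of $J$ therefore have equivalent orientations.

*Step 3.* Assign to each $\omega\in\Omega$ the equivalence class belonging to a box $J$ with $\omega\in J\subseteq\Omega$. This is well defined, because two intersecting open boxes share a regular point. The assignment is locally constant, and hence constant by Lemma 7. ■

In the 3-connected case we obtain a counterpart, with demands and flow bounds, of the theorem of [dFOR95] on bipolar orientations.

**Corollary 1** *Let $N$ be a two-way network on a simple 3-connected graph, with no saturated edge and with $B=\{b\}$, $b\ne0$. Then its realizable orientations are connected by reversals of single edges.*

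PROOF The only block $K=E$ is not idle, so $N$ is its own core. Also $A_E=\emptyset$. Since $G-x-y$ is connected, each $K_{xy}$ is empty, a single edge, or all of $E$. For a single edge $e$, the graph $G-e$ is one block that routes $b\ne0$. So every flip set is a single edge. ■

## 6 Generating realizable orientations algorithmically

We assume that the bounds are rational and that $B$ is given by rational linear inequalities, possibly with auxiliary variables.

**Theorem 4** *For a two-way network given in this form, the dead edges, the flip sets and one realizable orientation can be computed in deterministic polynomial time. All realizable orientations can then be listed without repetition with polynomial delay, by solving at most $2m$ linear programs per orientation and storing the orientations found.*

PROOF Minimizing and maximizing each $f_e$ over $Q$ identifies the saturated edges, which we delete. Affinely independent points of $Q$ that span $\operatorname{aff}Q$ can be computed in polynomial time by linear programming [GLS88]. A block $K$ is idle exactly if $\partial f_K=0$ for all these points. By Theorem 1 this determines the dead edges and the core.

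In the core, we compute such points again and use them to find the terminals. The seeds are found by examining all blocks and all pairs of nodes. Gaussian elimination gives the spaces $A_Y$ and hence the flip sets.

The average of the spanning points lies in $Q^\circ$. Cancel its cycles, and then apply Step 2 of the proof of Theorem 1 at most $m$ times. That step needs only the current arc set $D(f)$ and a vector $z\in A-A$ with $\partial z_X\ne0$. The vector can be taken from a fixed basis of $A-A$, and neither $\varepsilon$ nor the perturbed flow has to be computed. Each of the at most $m$ modifications of $z$ preserves a common denominator and changes the entries by at most the initial value of $\|z\|_\infty$. So we obtain a realizable orientation in polynomial time.

An orientation of the core with sign vector $\sigma$ is realizable exactly if it is acyclic and

$$\max\{\varepsilon\mid f\in Q,\ \sigma_ef_e\ge\varepsilon\text{ for all }e,\ \varepsilon\le1\}>0.$$

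Run a breadth-first search from the first orientation. When an orientation leaves the queue, output it together with the saturated arcs. Then reverse each flip set in turn, and enqueue the result if it is realizable and has not been seen. A binary trie decides the latter in time $O(m)$. By Theorem 3 the search reaches every realizable orientation, with at most $2m$ tests after each output. ■

The list can replace the ASTS orientations in the configuration model of [BH20a, Section 6]. With a binary variable $y_D$ for each $D\in\mathcal O(N)$, condition (3) becomes

$$\sum_Dy_D=1,\qquad \underline f_e\sum_{D:\ e\text{ backward in }D}y_D\ \le\ f_e\ \le\ \overline f_e\sum_{D:\ e\text{ forward in }D}y_D\qquad(e\in E).$$

Under the assumptions of Theorem 2(i), adding these constraints changes neither the feasibility nor the optimal value of (2).

**Remark 3** The list can still be exponentially long. However, distinct realizable orientations belong to distinct regions of an arrangement of at most $m$ hyperplanes in $\operatorname{aff}Q$. Hence $|\mathcal O(N)|\le\sum_{i\le\dim Q}\binom mi$. For a fixed demand vector, $\dim Q$ is at most the cyclomatic number of $G$, so the model has polynomial size when that number is bounded. Example 1 shows that this fails for ASTS orientations.

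## 7 Hardness results for one-way edges

Finally we show that the two-way assumption cannot be dropped. We extend the notions of feasible flows and active edges to arbitrary bounds.

In Example 3, restrict one of the parallel edges to the direction from $x$ to $y$. It remains active. But an acyclic flow that uses the other parallel edge from $y$ to $x$ cannot be completed to use both. So the completion characterization fails with a single one-way edge. The computational problems become hard as well.

**Theorem 5** *Consider networks with one fixed integer demand vector in which every edge except one edge $e^*$ has bounds $[-k,k]$, where the positive integer $k$ is part of the input.*

(i) *If $e^*$ has bounds $[0,k]$, it is NP-complete to decide whether $e^*$ is active.*

(ii) *If $e^*$ has bounds $[1,k]$, it is NP-complete to decide whether an acyclic feasible flow exists.*

PROOF In both cases an acyclic orientation of $G$ is a certificate that can be checked by linear programming. We reduce from the NP-complete problem SET SPLITTING [GJ79, SP4]: given subsets $C_1,\dots,C_k$ of a finite set $S$, color $S$ red and blue so that each $C_j$ contains both colors.

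Take an edge $e^*=uv$, and join every element of $S$ to both $u$ and $v$. For each $j$ add nodes $a_j$ and $z_j$, each joined to all elements of $C_j$. The non-zero demands are among

$$b(a_j)=1,\qquad b(z_j)=-1,\qquad b(u)=1-k,\qquad b(v)=k-1.$$

Given a valid coloring, send one unit from each $a_j$ through a red element of $C_j$ to $u$. Send one unit from $u$ to $v$, and one unit from $v$ through a blue element of $C_j$ to each $z_j$. This flow is feasible in both cases. It is acyclic because it respects the order: the $a_j$, the red elements, $u$, $v$, the blue elements, the $z_j$.

Conversely, let $f$ be acyclic and feasible with $f_{e^*}>0$. In $D(f)$, let $R$ be the set of nodes from which $u$ can be reached, and let $W$ be the set of nodes reachable from $v$. These sets are disjoint by acyclicity. No arc enters $R$ and $e^*$ leaves it, so $b(R)>0$. As $u\in R$ and $v\notin R$, this forces all $a_j$ into $R$. A directed path from $a_j$ to $u$ begins with an arc to an element of $C_j$, so every $C_j$ meets $R$. Symmetrically, $b(W)<0$, all $z_j$ lie in $W$, and every $C_j$ meets $W$. Coloring $S\cap R$ red and the other elements blue is therefore valid. ■

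In particular, unless P = NP, no polynomial-delay algorithm lists the inclusion-maximal direction patterns of acyclic feasible flows once a single edge has a positive lower bound.

## 8 Conclusions and further work

For two-way flow bounds and polyhedral demands, realizable orientations give the best relaxation by orientations that does not use the loss functions or the potential bounds. They keep the completion property of ASTS orientations, can be exponentially fewer, and can be listed with polynomial delay.

We have not carried out computational experiments, so it remains to be seen how much the configuration model shrinks on real gas networks. Two theoretical questions are also open. Our algorithm stores all orientations it finds, and we do not know whether polynomial delay is possible in polynomial space. Nor do we know whether any two realizable orientations are joined by polynomially many flips.
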